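# Tight Convergence Rates of Local Decentralized SGD for Every Update Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Local Decentralized SGD (LD-SGD), nodes gossip at a prescribed set of steps and update locally at the others. Li, Yang, Wang and Zhang bounded its error on non-convex problems for any such update scheme. We improve their theorem for the same algorithm under the same assumptions. The residual error depends only on a moving average of the disagreement between nodes, and the scheme no longer restricts the learning rate. On irregular schemes, the resulting rate is polynomially faster than earlier guarantees. Matching lower bounds determine the worst-case error of optimally tuned LD-SGD, up to absolute constants, for every scheme, number of nodes and spectral gap. We also give an explicit condition on the scheme that is necessary and sufficient, on every network, for the rate $O(1/\sqrt T)$.

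**Index Terms:** decentralized optimization, local updates, non-convex optimization, lower bounds.

## I. Introduction

Consider $n\ge2$ nodes that jointly solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{k=1}^n f_k(x),\qquad f_k(x)=\mathbb E_{\xi\sim\mathcal D_k}F_k(x;\xi).$$

Node $k$ can sample only from $\mathcal D_k$ and can talk only to its neighbors. LD-SGD [1] saves communication by gossiping only at the steps in a set $\mathcal I_T\subset\{1,\dots,T\}$, called the update scheme.

The main theorem of [1] describes a scheme by three numbers $A_T,B_T,C_T$. The first two control the mean squared disagreement between nodes, and the third limits the learning rate. This description is not sharp. With learning rate $\eta$ and smoothness $L$, the averaged model needs about $1/(\eta L)$ steps to react to a biased gradient. The disagreement should therefore be averaged over that time before it is squared.

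We make this precise and show that the result cannot be improved.

- Theorem 1 replaces $A_T,B_T$ by smaller quantities and holds for every $\eta\le1/(2L)$. The restriction involving $C_T$ becomes an additive term, which is zero wherever the theorem of [1] applies.
- Theorem 2 shows that the new residual terms are attained for every scheme on a class of networks that includes lazy rings, tori and hypercubes.
- Theorem 3 determines the worst-case error at the best learning rate in terms of the scheme and all the problem parameters of [1].
- Theorem 4 identifies exactly which schemes retain the rate $O(1/\sqrt T)$.

For one of the schemes proposed in [1], our rate is $T^{-1/2}$, while the bound of [1] is at best $T^{-11/24}$ and that of [2] is at best $T^{-5/12}$.

## II. Related Work

### A. Decentralized SGD

Lian et al. [3] proved linear speedup for decentralized SGD (D-SGD), and Wang and Joshi [4] added periodic local updates. Takezawa, Koloskova and Stich [5] showed that the noise term of D-SGD depends on an average over all eigenvalues of the mixing matrix. Our use of a Frobenius norm for the noise follows their idea.

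### B. Communication-efficient algorithms

Gradient tracking and repeated gossip obtain better dependence on heterogeneity by changing the algorithm [6], [7]. Our results, including the lower bounds, concern LD-SGD itself.

### C. Proof techniques

Virtual iterates come from perturbed iterate analysis [8]. Koloskova et al. [9], [10] restart them about every $1/(\eta L)$ steps to handle correlated errors. We use a discounted version of that device. Piecewise quadratic functions that turn disagreement into bias appear in convex lower bounds for Local SGD [11], [12]. Noise in fresh orthogonal directions was used in [13].

### D. Most related work

Besides [1], three analyses cover irregular communication. Koloskova et al. [2] assume a contraction $1-p$ over each period of $\tau$ steps. Their rate contains $(L\Delta\kappa\tau/(pT))^{2/3}$, in the notation below, so it is governed by the longest gap. They also allow random matrices and more general noise, which we do not treat. Qin, Etesami and Uribe [14] bound Local SGD through the sum of the cubed gap lengths, which corresponds to $B_T$. Zhang, Nguyen and He [15] use time averages of mixing quantities, in a theorem stated for a positive spectral gap at every step. None of these bounds captures averaging on the time scale $1/(\eta L)$.

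## III. Notation and Preliminaries

### A. Decentralized system

The network is a symmetric matrix $W\in\mathbb R^{n\times n}$ with nonnegative entries and $W\mathbf 1=\mathbf 1$. Let $Q=\frac1n\mathbf 1\mathbf 1^\top$ and $\rho=\|W-Q\|$. We call $W$ *vertex-transitive* if the permutations of the nodes that preserve $W$ act transitively. One example is $W_\rho=\rho\,\mathrm{Id}+(1-\rho)Q$.

### B. Notation

Node $k$ holds $x_t^{(k)}$ at step $t$. The matrix $X_t$ has these columns, and $\bar x_t$ is their mean. The matrix $G_t$ has columns $\nabla F_k(x_t^{(k)};\xi_t^{(k)})$. We write $[s:t]=\{s,\dots,t\}$, $[T]=[1:T]$ and $z_+=\max\{z,0\}$. Time indices start at 1. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

## IV. Local Decentralized SGD

### A. The Algorithm

All nodes start at $x_1$. For a deterministic scheme $\mathcal I_T\subset[T]$, LD-SGD iterates

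$$X_{t+1}=(X_t-\eta G_t)W_t,\qquad W_t=\begin{cases}W,&t\in\mathcal I_T,\\ \mathrm{Id},&t\notin\mathcal I_T.\end{cases}$$

Put $\rho_t=\|W_t-Q\|$ and $\Phi_{s,t-1}=W_s\cdots W_{t-1}$. Diagonalizing $W$ gives

$$\rho_{s,t-1}:=\|\Phi_{s,t-1}-Q\|=\rho_s\cdots\rho_{t-1},$$

where an empty product equals one.

### B. Convergence Analysis

#### 1) Assumptions

We use the four assumptions of [1]. Throughout, $f(x_1)-\inf f\le\Delta$.

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2.** Samples are independent across nodes and steps. The stochastic gradients are unbiased, and $\mathbb E\|\nabla F_k(x;\xi)-\nabla f_k(x)\|^2\le\sigma^2$ for all $k$ and $x$.

**Assumption 3.** For all $x$, $\frac1n\sum_k\|\nabla f_k(x)-\nabla f(x)\|^2\le\kappa^2$.

**Assumption 4.** $\rho<1$.

For a given network and scheme, the worst-case error is

$$\mathcal E_W(\eta)=\sup\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2 .$$

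The supremum is over all dimensions and all problems with constants $L,\Delta,\sigma,\kappa$.

#### 2) Main Results

Theorem 1 of [1] uses

$$A_T=\frac1T\sum_{t\le T}\sum_{s<t}\rho_{s,t-1}^2,\quad B_T=\frac1T\sum_{t\le T}\Big(\sum_{s<t}\rho_{s,t-1}\Big)^2,\quad C_T=\max_{s<T}\sum_{t=s+1}^T\rho_{s,t-1}\sum_{l<t}\rho_{l,t-1}.$$

It states that

$$\eta L<\min\Big\{\frac12,\frac1{4\sqrt{2C_T}}\Big\}\tag{1}$$

implies

$$\mathcal E_W(\eta)\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}n+16\eta^2L^2(A_T\sigma^2+B_T\kappa^2).\tag{2}$$

Our replacements depend on a parameter $\theta$, which will be $\eta L$.

**Definition 1.** For $0<\theta\le1/2$, let $q=1-\theta/4$. The moving average of a sequence $z$ is $(\mathsf Mz)_t=(1-q)\sum_{s<t}q^{t-1-s}z_s$. Set

$$a_t=\Big(\frac1n\sum_{s<t}q^{2(t-1-s)}\|\Phi_{s,t-1}-Q\|_F^2\Big)^{1/2},\qquad b_t=\sum_{s<t}q^{t-1-s}\rho_{s,t-1},$$

$$c_t=\max_{s\le t}\ e^{4\theta(t-s)/3}\rho_{s,t-1},$$

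and

$$\tilde A_T=\frac1T\sum_{t\le T}(\mathsf Ma)_t^2,\qquad \tilde B_T=\frac1T\sum_{t\le T}(\mathsf Mb)_t^2,\qquad \tilde C_T=\frac1T\sum_{t\le T}(c_t-4)_+^2 .$$

**Theorem 1 (LD-SGD with any scheme).** Let Assumptions 1–4 hold. There is an absolute constant $K$ such that, for every $\mathcal I_T$ and every $\theta=\eta L\in(0,1/2]$,

$$\mathcal E_W(\eta)\le\frac{2\Delta}{\eta T}+\frac{\theta\sigma^2}n+K\Big[\theta^2(\tilde A_T\sigma^2+\tilde B_T\kappa^2)+(\theta\sigma^2+\kappa^2)\tilde C_T\Big].\tag{3}$$

Moreover, $\tilde A_T\le A_T$ and $\tilde B_T\le B_T$, and (1) implies $\tilde C_T=0$.

Thus (3) implies (2) up to the constant in the residual. The proof, in Appendix A, gives $K<1.3\cdot10^5$, which we have not optimized. The next two theorems are proved in Appendix B.

**Theorem 2 (Tightness at each learning rate).** Let $W$ be vertex-transitive and have $\rho<1$ as an eigenvalue. For every $\mathcal I_T$ and every $\theta=\eta L\in[1/T,1/2]$,

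$$\mathcal E_W(\eta)\gtrsim\frac{\Delta}{\eta T}+\frac{\theta\sigma^2}n+\theta^2(\tilde A_T\sigma^2+\tilde B_T\kappa^2).$$

This matches (3) whenever $\tilde C_T=0$, in particular under (1).

The number $\rho$ is automatically an eigenvalue if $W$ is positive semidefinite. To cover all learning rates, define

$$\mathcal R(\theta)=\frac{\theta\sigma^2}n+\theta^2(\tilde A_T\sigma^2+\tilde B_T\kappa^2)+(\theta\sigma^2+\kappa^2)\tilde C_T,$$

with Definition 1 evaluated at $\theta$ for the matrix $W_\rho$.

**Theorem 3 (Exact rate of tuned LD-SGD).** For all $n\ge2$, $\rho\in[0,1)$, $L,\Delta>0$, $\sigma,\kappa\ge0$, $T\ge1$ and $\mathcal I_T\subset[T]$,

$$\sup_{W:\|W-Q\|=\rho}\ \inf_{\eta\ge0}\ \mathcal E_W(\eta)\ \asymp\ \Psi:=\min\Big\{L\Delta,\ \inf_{0<\theta\le1/2}\Big[\frac{L\Delta}{\theta T}+\mathcal R(\theta)\Big]\Big\}.$$

### C. A necessary and sufficient condition

For the rate $O(1/\sqrt T)$, Definition 1 reduces to a condition on gap lengths.

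**Definition 2.** Divide $[T]$ into consecutive *blocks* $\mathcal B_1,\dots,\mathcal B_J$ of length $h=\lceil\sqrt T\rceil$, the last possibly shorter. Cut each block after every step in $\mathcal I_T$, and call the resulting intervals *pieces*. Let $S_j$ be the sum of the squared lengths of the pieces of $\mathcal B_j$.

**Theorem 4.** Fix any $W$ with $\rho<1$, and fix $L,\Delta,\kappa>0$ and $\sigma\ge0$. For a sequence of schemes $\mathcal I_T$, the following are equivalent as $T\to\infty$:

1. $\mathcal E_W(\eta_T)=O(T^{-1/2})$ for some learning rates $\eta_T$.
2. $\mathcal E_W(\sqrt{n/T})=O(T^{-1/2})$.
3. $\sum_jS_j^2=O(T^2)$.

If $\sum_jS_j^2=o(T^2)$, then $\mathcal E_W(\sqrt{n/T})\le(2\Delta+L\sigma^2+o(1))/\sqrt{nT}$.

The proof is in Appendix C.

## V. Two Update Schemes

We apply the results to the two schemes of [1]. In asymptotic statements, the network and problem constants are fixed as in Theorem 4, and hidden constants may depend on them.

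### A. Multiple decentralized steps

The first scheme repeats $I_1$ local steps followed by $I_2\ge1$ gossip steps. Let $I=I_1+I_2$. Theorem 3 of [1] gives $B_T\le\big(\frac{I_1}{1-\rho^{I_2}}+\frac\rho{1-\rho}\big)^2$. For $\theta I\le1$, we obtain

$$\tilde A_T\le\tilde B_T\lesssim\Big(\frac{I_1}{I}\cdot\frac{I_1}{1-\rho^{I_2}}+\frac1{1-\rho}\Big)^2.\tag{4}$$

The leading term inside the square gains the factor $I_1/I$.

To prove (4), note that $a_t\le b_t$ and $b_{t+1}\le\rho_t(b_t+1)$. By induction, $b_t-\frac\rho{1-\rho}$ is at most $\frac{I_1}{1-\rho^{I_2}}$ during a local phase, and at most $\frac{\rho^iI_1}{1-\rho^{I_2}}$ after $i$ steps of a gossip phase. The sum of $b_t$ over a period is therefore at most $\frac{I_1^2}{1-\rho^{I_2}}+\frac{2I}{1-\rho}$. Each $(\mathsf Mb)_t$ is at most this number times $(1-q)\big(1+\frac1{1-q^I}\big)\lesssim1/I$.

If $I\le\sqrt T$, every full block has $S_j\asymp h(1+I_1^2/I)$. By Theorem 4, the rate $O(T^{-1/2})$ is attainable exactly when

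$$I_1^2/I=O(T^{1/4}).$$

For example, $I=\lfloor\sqrt T\rfloor$ and $I_1=\lfloor T^{3/8}\rfloor$ qualify. Here $B_T\gtrsim I_1^3/I\asymp T^{5/8}$, so the right side of (2) is $\Omega(T^{-11/24})$ for every $\eta$. The bound of [2] requires $\tau\gtrsim I_1$ and is $\Omega(T^{-5/12})$.

### B. Decaying local phases

The second scheme halves $I_1$, rounding down, after every $M$ periods. Suppose that $I_2$ is fixed and that the initial values satisfy $I_1\ge1$, $I\le\sqrt T$ and $MI\le T$. Then the rate $O(T^{-1/2})$ is attainable exactly when

$$MI_1^3=O(T^{3/2}).$$

Indeed, let $\ell_i$ denote the piece lengths. For any scheme, Cauchy–Schwarz gives

$$\sum_jS_j^2\le h\sum_i\ell_i^3,\tag{5}$$

and here $\sum_i\ell_i^3\lesssim T+MI_1^3$. Conversely, if $MI_1\ge h$, the first stage covers $\Omega(MI_1/h)$ blocks with $S_j\gtrsim hI_1$, so $\sum_jS_j^2\gtrsim hMI_1^3$. If $MI_1<h$, then $MI_1^3\le h^3$ anyway.

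## VI. Discussion

### A. Error decomposition

The first two terms of (3) are those of synchronous SGD. The terms with $\tilde A_T$ and $\tilde B_T$ measure the bias that survives averaging over time. The term with $\tilde C_T$ appears when negative curvature can separate the nodes faster than gossip brings them together.

### B. Linear speedup

The sufficient condition for linear speedup in [1] includes $B_T=O(\sqrt T)$. This forces $\sum_i\ell_i^3=O(T^{3/2})$, which implies our condition by (5). Section V-A shows that the converse fails.

### C. Communication efficiency

There are at most $|\mathcal I_T|+J$ pieces. Two applications of Cauchy–Schwarz give

$$\sum_jS_j^2\ge\frac{T^4}{J(|\mathcal I_T|+J)^2}.$$

Hence every scheme with rate $O(T^{-1/2})$ uses $\Omega(T^{3/4})$ communications, which matches the dependence on $T$ obtained in [1]. This budget tolerates long interruptions. A scheme may gossip every $T^{1/4}$ steps, suffer an outage of length $T^{3/8}$ in every block, and still satisfy Theorem 4.

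### D. Effect of connectivity

Let $\lambda_2,\dots,\lambda_n$ be the eigenvalues of $W$ on $\mathbf 1^\perp$. For $\mathcal I_T=[T]$,

$$\tilde A_T\le\frac1n\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i^2},\qquad\tilde B_T\le\frac{\rho^2}{(1-\rho)^2},$$

and $\tilde C_T=0$ when $\theta\le\frac34(1-\rho)$. Theorem 1 therefore contains the non-convex rate of [5].

## VII. Conclusion

We have determined how the update scheme affects the worst-case error of LD-SGD. The results concern constant learning rates and the averaged squared gradient used in [1]. The stochastic lower bounds use a dimension that grows with $n$ and $T$. Theorem 3 is exact for the worst network with a given spectral gap, and we have not determined the tuned rate of each individual network.

## Appendix A. Proof of the Upper Bound

### A. Additional notation

Let $E_t=X_t(\mathrm{Id}-Q)$ and $e_t=(\frac1n\mathbb E\|E_t\|_F^2)^{1/2}$. Sequences carry the Euclidean norm on $[T]$. The operator $\mathsf M$ preserves pointwise inequalities. It is a combination of delays with nonnegative weights of total at most one, so $\|\mathsf M\|\le1$.

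### B. Useful lemmas

**Lemma 1 (Descent with averaged bias).** If $\theta=\eta L\le1/2$, then

$$\sum_{t\le T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{2\Delta}\eta+\frac{T\theta\sigma^2}n+80L^2\|\mathsf Me\|^2 .$$

*Proof.* Write $\bar x_{t+1}=\bar x_t-\eta(\nabla f(\bar x_t)+\beta_t+\zeta_t)$, where

$$\beta_t=\frac1n\sum_k\big(\nabla f_k(x_t^{(k)})-\nabla f_k(\bar x_t)\big).$$

Then $\mathbb E\|\beta_t\|^2\le L^2e_t^2$. Given the past, $\zeta_t$ has mean zero and second moment at most $\sigma^2/n$.

Define $u_1=0$, $u_{t+1}=qu_t+\eta\beta_t$ and $z_t=\bar x_t+u_t$. The bias cancels:

$$z_{t+1}=z_t-\eta(d_t+\zeta_t),\qquad d_t=\nabla f(\bar x_t)+\tfrac L4u_t .$$

Both $z_t$ and $d_t$ are determined by the past. Put $g_t=\|\nabla f(\bar x_t)\|$ and $w_t=L\|u_t\|$. Since $\|\nabla f(z_t)-\nabla f(\bar x_t)\|\le w_t$,

$$\begin{aligned}\langle\nabla f(z_t),d_t\rangle-\tfrac\theta2\|d_t\|^2&\ge g_t^2-\tfrac54g_tw_t-\tfrac14w_t^2-\tfrac14\big(g_t+\tfrac14w_t\big)^2\\&=\tfrac34g_t^2-\tfrac{11}8g_tw_t-\tfrac{17}{64}w_t^2\ \ge\ \tfrac12g_t^2-\tfrac52w_t^2 .\end{aligned}$$

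Smoothness now gives

$$\mathbb Ef(z_{t+1})\le\mathbb Ef(z_t)-\frac\eta2\mathbb Eg_t^2+\frac{5\eta}2\mathbb Ew_t^2+\frac{\eta\theta\sigma^2}{2n}.$$

By Minkowski's inequality, $(\mathbb Ew_t^2)^{1/2}\le\theta L\sum_{s<t}q^{t-1-s}e_s=4L(\mathsf Me)_t$. Sum over $t$ and use $z_1=x_1$. ∎

**Lemma 2 (Residual error).** Let $\phi_t=\eta(\sigma a_t+\kappa b_t)$. Then

$$e_t\le\phi_t+5c_t(\mathsf M\phi)_t .$$

*Proof.* Decompose $G_t=H_t+Z_t+R_t$. Here $H_t$ has columns $\nabla f_k(\bar x_t)$, $Z_t$ is the sampling noise, and $\|R_t\|_F\le L\|E_t\|_F$. Then

$$E_{t+1}=\Big[qE_t-\eta H_t-\eta Z_t+\big(\tfrac\theta4E_t-\eta R_t\big)\Big](W_t-Q).$$

Since $E_1=0$, unrolling gives

$$E_t=\sum_{s<t}q^{t-1-s}\Big[-\eta H_s-\eta Z_s+\big(\tfrac\theta4E_s-\eta R_s\big)\Big](\Phi_{s,t-1}-Q).$$

We bound the three contributions in the norm defining $e_t$. Assumption 3 gives $\|H_s(\mathrm{Id}-Q)\|_F\le\sqrt n\,\kappa$, so the first is at most $\eta\kappa b_t$. The noise columns are uncorrelated across nodes and steps, so the second is at most $\eta\sigma a_t$. The third is at most

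$$\omega_t:=\tfrac54\theta\sum_{s<t}q^{t-1-s}\rho_{s,t-1}e_s .$$

Thus $e_t\le\phi_t+\omega_t$, and

$$\omega_{t+1}=\rho_t\big(q\omega_t+\tfrac54\theta e_t\big)\le\rho_t\big((1+\theta)\omega_t+\tfrac54\theta\phi_t\big).$$

Using $1+\theta\le qe^{4\theta/3}$, we conclude that

$$\omega_t\le\tfrac54\theta\sum_{s<t}(1+\theta)^{t-1-s}\rho_{s,t-1}\phi_s\le5c_t(\mathsf M\phi)_t.\qquad∎$$

### C. Proof of Theorem 1

Both $a_t^2$ and $b_t$ are at most $4/\theta$, so $L\phi_t\le5\sqrt{\theta\sigma^2+\kappa^2}$. Inserting $c_t\le4+(c_t-4)_+$ into Lemma 2 gives

$$Le_t\le L\phi_t+20L(\mathsf M\phi)_t+25\sqrt{\theta\sigma^2+\kappa^2}\,(c_t-4)_+ .$$

Apply $\mathsf M$ and take norms:

$$\frac{L\|\mathsf Me\|}{\sqrt T}\le21\theta\sigma\sqrt{\tilde A_T}+21\theta\kappa\sqrt{\tilde B_T}+25\sqrt{(\theta\sigma^2+\kappa^2)\tilde C_T}.$$

Lemma 1 and Cauchy–Schwarz give (3) with $K=80(21^2+21^2+25^2)$.

The bounds $\tilde A_T\le A_T$ and $\tilde B_T\le B_T$ follow from $\|\mathsf M\|\le1$, $q\le1$ and $\|\Phi_{s,t-1}-Q\|_F^2\le n\rho_{s,t-1}^2$.

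Now assume (1), and let $m=\lfloor1/\theta\rfloor$. For $s+m\le T$, keeping only $s\le l<t\le s+m$ in $C_T$ gives $C_T\ge\frac12m^2\rho_{s,s+m-1}^2$. Hence

$$\rho_{s,s+m-1}\le\frac1{4\theta m}\le e^{-4\theta m/3}.$$

The last step holds because $\theta m\in[1/2,1]$, and $e^{4x/3}\le4x$ on that interval by convexity. Splitting any window into windows of length $m$ and a shorter remainder gives $c_t\le e^{4/3}<4$. Thus $\tilde C_T=0$. ∎

## Appendix B. Proofs of the Lower Bounds

### A. Additional notation

Let $\Gamma(p,y)$ be half the squared distance from $(p,y)$ to the cone $\{\|y\|\le p\}$, where $p$ is a scalar. This function is nonnegative, convex and 1-smooth. Explicitly,

$$\Gamma(p,y)=\begin{cases}0,&p\ge\|y\|,\\ \frac14(\|y\|-p)^2,&|p|\le\|y\|,\\ \frac12(p^2+\|y\|^2),&p\le-\|y\|.\end{cases}$$

Therefore

$$-\partial_p\Gamma=\max\Big\{0,\frac{\|y\|-p}2,-p\Big\},\qquad\nabla_y\Gamma=\chi(p,\|y\|)\,y,\tag{6}$$

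where $\chi\in[0,\frac12]$ for $p\ge0$ and $\chi\in[\frac12,1]$ for $p\le0$.

Samples $\xi$ will be uniform on the signed coordinate vectors of $\mathbb R^N$, with $N=(nT)^2$. Let $\mathcal O$ be the event that all $nT$ samples are mutually orthogonal. A union bound gives $\Pr(\mathcal O)\ge1/2$, so it suffices to prove lower bounds on $\mathcal O$. All constructions start at $x_1=0$.

### B. Useful lemmas

**Lemma 3 (Optimization error).** For every $W$ and $\eta>0$,

$$\mathcal E_W(\eta)\ge\tfrac14\min\{L\Delta,\Delta/(\eta T)\}.$$

If $\eta=0$ or $\eta L\ge2$, then $\mathcal E_W(\eta)\ge2L\Delta$.

*Proof.* Give every node the noiseless function $\frac\mu2(x-\sqrt{2\Delta/\mu})^2$. The squared gradient at step $t$ is $2\mu\Delta(1-\eta\mu)^{2(t-1)}$. Take $\mu=\min\{L,1/(2\eta T)\}$ for the first claim and $\mu=L$ for the second. ∎

In the next two lemmas, Definition 1 is evaluated at a parameter $\vartheta$ that may be smaller than $\eta L$.

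**Lemma 4 (Averaged bias).** Let $W$ be as in Theorem 2, and let $1/T\le\vartheta\le\min\{\eta L,1/2\}$. Then

$$\mathcal E_W(\eta)\gtrsim\frac{\vartheta\sigma^2}n+\vartheta^2(\tilde A_T\sigma^2+\tilde B_T\kappa^2).$$

*Proof.* Let $\alpha=\vartheta/6$ and $\mu=\alpha/\eta$. Take vectors $u_k\in\mathbb R^n$ with $\|u_k\|\le1$ and $\sum_ku_k=0$. For $p\in\mathbb R$ and $y\in\mathbb R^n\oplus\mathbb R^N$, set

$$F_k(p,y;\xi)=\mu\Big[\tfrac12p^2+\tfrac12\|y\|^2+\Gamma(p,y)\Big]-\langle\kappa u_k+\sigma\xi,y\rangle.\tag{7}$$

Assumptions 1–3 hold, and $f$ is $\mu$-strongly convex with minimizer $0$.

By (6), a gradient step from a point with $p\ge0$ maps

$$p\mapsto(1-\alpha)p+\tfrac\alpha2(\|y\|-p)_+\ge qp+\tfrac{1-q}3\|y\|.$$

It also multiplies $y$ by a factor in $[q,1]$, depending only on $p$ and $\|y\|$, and adds $\eta(\kappa u_k+\sigma\xi)$. Thus $p$ stays nonnegative at every node. With $\nu_t=\frac1n\sum_k\|y_t^{(k)}\|$, we obtain on any network

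$$\bar p_t\ge\tfrac13(\mathsf M\nu)_t,\qquad\|\nabla f(\bar x_t)\|^2\ge\mu^2(\bar p_t^2+\|\bar y_t\|^2).\tag{8}$$

Now let $\Pi$ be the orthogonal projector onto the eigenspace of $\rho$. By transitivity, $\Pi$ and all powers of $W$ have constant diagonals. Choose the $u_k$ to be the columns of $U=\Pi/\sqrt{\Pi_{11}}$. They are unit vectors with sum zero, and $UW=\rho U$.

On $\mathcal O$, all nodes share the same $p_t$ and the same $\|y_t\|$. To see this, suppose it holds before step $t$. Then the nodes share $p_t$ and have used identical multipliers. The matrix with columns $y_t^{(k)}$ is therefore

$$\eta\sum_{s<t}\pi_{s,t}(\kappa U+\sigma\Xi_s)\Phi_{s,t-1},\qquad\pi_{s,t}\ge q^{t-1-s},$$

where $\Xi_s$ has the samples of step $s$ as columns. By orthogonality, every column has squared norm

$$\eta^2\kappa^2\Big(\sum_{s<t}\pi_{s,t}\rho_{s,t-1}\Big)^2+\frac{\eta^2\sigma^2}n\sum_{s<t}\pi_{s,t}^2\|\Phi_{s,t-1}\|_F^2 .$$

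This completes the induction and shows that $\nu_t\ge\eta\max\{\kappa b_t,\sigma a_t\}$.

The same representation gives $\|\bar y_t\|^2\ge\frac{\eta^2\sigma^2}n\sum_{s<t}q^{2(t-1-s)}$. Since $T\ge1/\vartheta\ge2$, its average over $t$ is $\gtrsim\eta^2\sigma^2/(n\vartheta)$. Substitute both bounds into (8). ∎

The next construction keeps the mean on a ridge while the nodes slide off to opposite sides. Noise across the ridge would push the mean off as well. We therefore place the noise in other coordinates and let its norm separate the nodes.

**Lemma 5 (Instability).** Let $W=W_\rho$, $\eta L\le2$ and $0<\vartheta\le\eta L/200$. Put $\varsigma^2=\vartheta\sigma^2+\kappa^2$. Then

$$\mathcal E_W(\eta)\gtrsim\min\Big\{\varsigma^2\tilde C_T,\ \frac{L\Delta}{\vartheta T}\Big\}.$$

*Proof.* **Step 1: the problem.** Let $\mu=L/16$, $\alpha=\eta\mu\le1/8$ and $r=\sqrt{\Delta/(3\mu)}$. Define

$$\psi(v)=3\int_{|v|}^\infty\min\{z,(2r-z)_+\}\,dz .$$

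For $p,v\in\mathbb R$ and $y_+,y_-\in\mathbb R^N$, set

$$f=\mu\Big[\tfrac12\big(p^2+\|y_+\|^2+\|y_-\|^2\big)+\Gamma(p,v)+\Gamma(v,y_+)+\Gamma(-v,y_-)+\psi(v)\Big].$$

Then $f\ge0$, $f(0)=\Delta$, and $f$ is $7\mu$-smooth.

Give $n'=\lfloor n/2\rfloor$ nodes the label $+$ and another $n'$ the label $-$. A node labelled $\pm$ has

$$F_k=f\mp\kappa v-\sigma\langle\xi,y_\pm\rangle,$$

and we call $y_\pm$ its *own* component. If $n$ is odd, the remaining node is unlabelled and has $F_k=f$. Assumptions 1–3 hold.

**Step 2: the trajectory on $\mathcal O$.** We prove two properties by induction on $t$.

(a) All $p_t^{(k)}$ are nonnegative, and they agree on labelled nodes. For some $v_t\ge0$, the $v$-coordinate is $\pm v_t$ on nodes labelled $\pm$ and zero on the unlabelled node.

(b) Consider the sample drawn at step $s<t$ by a labelled node $l$. Divided by $\eta\sigma$, its coefficient is $\pi_{s,t}+\beta_{s,t}$ at $l$ and $\beta_{s,t}$ at other nodes with the same label. It is $\beta'_{s,t}$ at nodes with the opposite label and $\beta''_{s,t}$ at the unlabelled node. These numbers are nonnegative, do not depend on $l$, and satisfy

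$$\beta_{s,t}\ge\beta'_{s,t},\qquad\pi_{s,t}\ge(1-2\alpha)^{t-1-s}\rho_{s,t-1}.$$

If $\sigma=0$, both components $y_\pm$ stay zero and (b) is not needed.

Assume the properties at time $t$. By orthogonality, all labelled nodes have the same norm $\nu_t$ in their own component and the same norm $\nu_t'$ in the other one, with

$$\nu_t^2-\nu_t'^2=\eta^2\sigma^2\sum_{s<t}\big[(\pi_{s,t}+\beta_{s,t})^2+(n'-1)\beta_{s,t}^2-n'\beta_{s,t}'^2\big]\ge\eta^2\sigma^2\sum_{s<t}\pi_{s,t}^2.\tag{9}$$

At the unlabelled node, the two norms are equal.

By (6), the gradient step multiplies a node's own component by a factor in $[1-\frac32\alpha,1-\alpha]$ and its other component by a factor in $[1-2\alpha,1-\frac32\alpha]$. These factors agree across labelled nodes. At the unlabelled node, both equal $1-\frac32\alpha$. A fresh sample enters with $\pi=1$ and $\beta=\beta'=\beta''=0$. Mixing then multiplies all four numbers by $\rho_t$ and adds a common nonnegative number to $\beta,\beta',\beta''$. This preserves (b).

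At a node labelled $+$, (6) gives

$$-\frac{\partial_vf}\mu\ge-\frac{v_t}2+\frac{\nu_t-v_t}2-\Big(\frac{\nu_t'}2+v_t\Big)+3\min\{v_t,(2r-v_t)_+\}.$$

The update of $v$ has the opposite sign at a node labelled $-$ and is zero at the unlabelled node. The mean of $v$ therefore stays zero, and mixing multiplies $v$ by $\rho_t$. The map $v\mapsto(1-2\alpha)v+3\alpha\min\{v,(2r-v)_+\}$ is nondecreasing for $v\ge0$ and equals $(1+\alpha)v$ on $[0,r]$. Hence

$$v_{t+1}\ge\rho_t\big[(1+\alpha)\min\{v_t,r\}+D_t\big],\qquad D_t:=\eta\kappa+\tfrac\alpha2(\nu_t-\nu_t')\ge0.\tag{10}$$

The gradient step maps $p$ to $(1-\alpha)p+\frac\alpha2(|v|-p)_+$. This preserves (a) and completes the induction. At least two thirds of the nodes are labelled, so

$$\bar p_{t+1}\ge(1-\tfrac32\alpha)\bar p_t+\tfrac\alpha3v_t,\qquad\partial_pf(\bar x_t)=\mu\bar p_t.\tag{11}$$

Let $Y_t$ be the maximum of $\|y_+\|^2+\|y_-\|^2$ over the nodes. Orthogonality and convexity give $Y_{t+1}\le(1-\alpha)^2Y_t+\eta^2\sigma^2$, so $Y_t\le\eta^2\sigma^2/\alpha$. Thus $\nu_t+\nu_t'\le2\eta\sigma/\sqrt\alpha$, and (9) yields

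$$\nu_t-\nu_t'\ge\tfrac12\eta\sigma\sqrt\alpha\sum_{s<t}(1-2\alpha)^{2(t-1-s)}\rho_{s,t-1}^2.\tag{12}$$

**Step 3: growth.** Suppose for now that

$$\varsigma\max_{t\le T}c_t\le\mu r.\tag{13}$$

Let $\gamma=4\vartheta/3$ and $m=\lceil1/\alpha\rceil$. Then $m\le9/(8\alpha)$, $m\gamma\le0.12$ and $e^\gamma\le1+\alpha$.

Take $t$ with $c_t\ge2$, and let $s$ attain the maximum defining $c_t$. Then $t-s\ge(\log2)/\gamma>2m$. For $j\in[s:t]$, put $P_j=e^{\gamma(j-s)}\rho_{s,j-1}$. We have $P_j\le c_j$. We also have $P_j\ge1$, because

$$c_t=P_j\,e^{\gamma(t-j)}\rho_{j,t-1}\le P_jc_t .$$

In particular, $\rho_{s,s+2m-1}\ge1/2$. By (12) and $\alpha\ge\vartheta$, there is an absolute constant $\epsilon\in(0,1/2]$ such that $D_j\ge\epsilon\eta\varsigma$ for $j\in[s+m:s+2m-1]$. Induction in (10) gives

$$v_j\ge\epsilon\eta\varsigma\,(j-s-m)\,\rho_{s,j-1},\qquad j\in[s+m:s+2m].$$

A second induction, starting at $j=s+2m$ and using $1+\alpha\ge e^\gamma$, gives

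$$v_j\ge\frac{\epsilon\varsigma}{2\mu}P_j,\qquad j\in[s+2m:t].$$

In both inductions the right side is at most $r$ by (13), so the minimum in (10) causes no loss. We conclude that $v_t\gtrsim\varsigma c_t/\mu$ whenever $c_t\ge2$.

Next, $c_1=1$ and $c_{j+1}\le e^\gamma c_j$. If $c_t\ge3$, it follows that $t>m$ and $c_j\ge e^{-0.12}c_t\ge2$ for $j\in[t-m:t]$. Summing (11) over this window gives

$$\|\nabla f(\bar x_t)\|\gtrsim\varsigma c_t\qquad\text{whenever }c_t\ge3.\tag{14}$$

**Step 4: conclusion.** If (13) holds, then (14) gives $\mathcal E_W(\eta)\gtrsim\varsigma^2\tilde C_T$.

Otherwise, decrease $\sigma$ and $\kappa$ by a common factor until (13) is an equality. The problem remains admissible. We may assume $\tilde C_T>0$, so $c_*:=\max_tc_t>4$. Since $c_1=1$ and $c_{j+1}\le e^\gamma c_j$, at least $\log(4/3)/\gamma$ steps have $c_j\ge\frac34c_*\ge3$. Then (14) gives $T\mathcal E_W(\eta)\gtrsim\mu^2r^2/\vartheta\asymp L\Delta/\vartheta$. ∎

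### C. Proofs of Theorems 2 and 3

Theorem 2 follows from Lemma 3 and Lemma 4 with $\vartheta=\eta L$.

For the upper bound in Theorem 3, note that $\|\Phi_{s,t-1}-Q\|_F^2\le(n-1)\rho_{s,t-1}^2$, with equality for $W_\rho$. Thus $W_\rho$ maximizes $\tilde A_T$, while $\tilde B_T$ and $\tilde C_T$ depend on $W$ only through $\rho$. Apply Theorem 1, together with $\mathcal E_W(0)\le2L\Delta$.

For the lower bound, take $W=W_\rho$ and fix $\eta$. Put $\vartheta_0=\eta L/200$. If $\eta L\ge2$ or $\vartheta_0<1/T$, Lemma 3 gives $\mathcal E_W(\eta)\gtrsim L\Delta\ge\Psi$. Otherwise, Lemmas 4 and 5 give

$$\mathcal E_W(\eta)\gtrsim\min\Big\{\mathcal R(\vartheta),\frac{L\Delta}{\vartheta T}\Big\}\qquad\text{for all }\vartheta\in[1/T,\vartheta_0].\tag{15}$$

There are three cases.

- If $\mathcal R(\vartheta_0)\le L\Delta/(\vartheta_0T)$, then $\Psi\lesssim\Delta/(\eta T)$, and Lemma 3 suffices.
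- If $\mathcal R(1/T)\ge L\Delta$, use (15) at $\vartheta=1/T$.
- Otherwise, continuity gives $\vartheta\in[1/T,\vartheta_0]$ with $\mathcal R(\vartheta)=L\Delta/(\vartheta T)$. This common value is at least $\Psi/2$, and (15) applies. ∎

## Appendix C. Proof of Theorem 4

Here $T$ is large, and hidden constants may depend on the fixed parameters but not on $T$. Statement 2 trivially implies statement 1.

### A. Statement 3 implies statement 2

With $\eta=\sqrt{n/T}$, we have $\theta h\asymp1$. Choose a constant $\varrho\in[\max\{\rho,1/2\},1)$ such that $q^h\le\varrho^2$ for all large $T$.

Number the pieces in order, with lengths $\ell_i$. Suppose that $s<t$ lie in pieces $i\le i'$ and in blocks $j\le j'$. The window $[s:t-1]$ contains at least $(i'-i)-(j'-j)$ communications. Also, $q^{t-1-s}\le4\varrho^{2(j'-j)}$. Hence

$$q^{t-1-s}\rho_{s,t-1}\le4\varrho^{i'-i}\varrho^{j'-j}.$$

Using $2\ell_i\ell_{i'}\le\ell_i^2+\ell_{i'}^2$, we obtain

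$$\sum_{t\in\mathcal B_{j'}}b_t\lesssim\sum_{j\le j'}\varrho^{j'-j}(S_j+S_{j'}).$$

For $t\in\mathcal B_{j'}$, we also have $(\mathsf Mb)_t\lesssim h^{-1}\sum_{j\le j'}\varrho^{j'-j}\sum_{s\in\mathcal B_j}b_s$. Young's convolution inequality, applied twice, gives $T\tilde B_T\lesssim h^{-1}\sum_jS_j^2$. Since $a_t\le b_t$,

$$\theta^2(\tilde A_T+\tilde B_T)\lesssim T^{-5/2}\sum_jS_j^2.\tag{16}$$

It remains to bound $\tilde C_T$. Let $\lambda=\log(1/\varrho)$, and choose a constant $\epsilon>0$ with $\lambda/\epsilon\ge\lambda+1+\frac43\theta h$. Call a piece *long* if its length exceeds $\epsilon h$. There are at most $\sum_jS_j^2/(\epsilon h)^4=O(1)$ long pieces, and their total length is $O(h)$.

Suppose that a window $[s:t-1]$ has $m$ steps, of which $\ell$ lie in long pieces. It meets at least $(m-\ell)/(\epsilon h)$ pieces and contains at most $m/h+1$ block ends. It therefore contains at least $(m-\ell)/(\epsilon h)-m/h-2$ communications, which gives

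$$e^{4\theta m/3}\rho_{s,t-1}\le4\exp\Big(\frac{\lambda\ell/\epsilon-m}h\Big).$$

Thus $c_t=O(1)$. Moreover, $c_t>4$ is possible only within $O(h)$ steps of a long piece. Hence $\tilde C_T=O(h/T)=O(T^{-1/2})$. Theorem 1 and (16) now give statement 2.

If $\sum_jS_j^2=o(T^2)$, there are eventually no long pieces. Then $\tilde C_T=0$ and (16) is $o(T^{-1/2})$, which proves the final claim of the theorem.

### B. Statement 1 implies statement 3

Lemma 3 forces $\eta_TL\gtrsim1/h$. We may therefore choose $\vartheta\asymp1/h$ with $\vartheta\le\eta_TL$. Use problem (7) with scalar $y$, no noise, $u_1=1$, $u_2=-1$ and all other $u_k=0$. Recall that (8) holds on every network.

If $t<t'$ lie in the same piece, node 1 takes only local steps between them. Its multipliers lie in $[q,1]$, and $q^h\gtrsim1$. Consequently,

$$|y_t^{(1)}|+|y_{t'}^{(1)}|\gtrsim\eta_T(t'-t).$$

Summing over pairs shows that a piece of length $\ell$ contributes $\gtrsim\eta_T\ell(\ell-1)$ to $\sum_t\nu_t$. A full block $\mathcal B_j$ therefore contributes $\gtrsim\eta_T(S_j-h)$. By (8) and $\mu\eta_T=\vartheta/6$,

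$$\|\nabla f(\bar x_t)\|\gtrsim\frac{S_j-h}{h^2}\qquad\text{for }t\in\mathcal B_{j+1}.$$

It follows that

$$\sum_{j\le J-2}(S_j-h)^2\lesssim h^3\,T\,\mathcal E_W(\eta_T)=O(T^2).$$

Finally, $Jh^2=O(T^{3/2})$, and each of the last two blocks has $S_j^2\le h^4=O(T^2)$. This proves statement 3. ∎
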